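# Private Predictive Analytics with Polylogarithmic Disclosure

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that learns a user's tastes from her ratings can often infer her gender, age or politics as well. Ioannidis et al. showed that the user can prevent this at no cost in accuracy, if the service discloses one real number from its proprietary model for every rated item. They proved this disclosure minimal for perfectly private one-way protocols. They asked whether approximate privacy allows less, and what happens in other statistical models.

We answer both questions, and show that interaction reduces the disclosure exponentially. For $n$ items with $d$-dimensional profiles, we construct a protocol with three properties. It is *private*: the attribute changes the probability of every transcript by a factor of at most $e^{\varepsilon}$. It is *accurate*: its error is at most $1+\eta$ times that of least squares with the attribute known. It is *nearly free of disclosure*: for fixed $\varepsilon$ and $\eta$, the service reveals $\mathrm{poly}(d,\log n)$ bits in total. No cryptographic assumption is used. In contrast, one-way protocols must disclose $\Omega(n)$ bits, and all protocols must disclose $\Omega(\log n)$ bits. For general smooth models of discrete ratings, we determine the asymptotically optimal error under privacy and attain it with polylogarithmic disclosure.

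## 1 Introduction

Recommendation services ask new users to rate items, and fit a profile of each user's tastes to the answers. The same answers predict attributes that the user may wish to keep to herself [2, 3]. To remove the trace of such an attribute, she needs to know how it affects her ratings. That knowledge belongs to the service, which we call the *analyst*, and it is commercially valuable.

Ioannidis, Montanari, Weinsberg, Bhagat, Fawaz and Taft [1] formalized the resulting tradeoff among *privacy*, *accuracy* and *disclosure*. In their midpoint protocol, the analyst announces the effect of the attribute on each item, and the user subtracts it from her rating. This is perfectly private and loses no accuracy. They also proved that, in their class of protocols, these two properties force the analyst to reveal the effect on every item. They closed with two questions. Can the analyst disclose less if the output distributions of different users may differ by a small factor? And how does the tradeoff extend beyond the linear model?

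One might expect a disclosure proportional to the number of ratings in any case. Every rating is shifted by its own secret amount, and an efficient estimator has to use almost all of them. We show that this is so when the analyst speaks once, and far from so when the two parties converse. Our contributions are as follows.

- We extend the framework of [1] to interactive protocols. We count everything the analyst says, including when it says it (Section 4).
- We construct the *decoy protocol*. It is $\varepsilon$-private and matches the accuracy of the midpoint protocol up to a factor $1+\eta$. Its total disclosure is polylogarithmic in the number $n$ of items, for every catalog (Section 5). It rests on a general theorem that removes a trusted mediator from a statistical protocol.
- We prove that logarithmic disclosure is necessary, and that one-way protocols need linear disclosure (Section 5).
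- We treat general smooth models of discrete feedback, such as likes, stars and skipped items. The optimal error under privacy is the value of a semidefinite program, and polylogarithmic disclosure again suffices to attain it (Section 6).

The idea is to use the noise in the ratings as a source of secrecy. The user sends a random hash of her data, one bit at a time. The analyst tells her when the hash is about to become informative, without knowing that it has done so, and she then switches to fair coins. The analyst is left with a short list of candidate datasets, covering every value of the attribute. It answers a query about each, and only the user knows which answer is hers.

To our knowledge, this is the first protocol for the problem that combines unconditional privacy, full statistical efficiency and sublinear disclosure. The result is information-theoretic: the protocol takes exponential time, and we have not optimized the exponents in its disclosure.

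## 2 Related Work

**Attribute Privacy.** Inference of demographic attributes from ratings and likes is documented in [2, 3]. Distorting data to hide a correlated secret is studied in [5], and our privacy definition is an instance of Pufferfish privacy [6]. In these frameworks the party that distorts the data knows the relevant distributions. The closest work to ours is [1], where that knowledge has a cost. Our logarithmic lower bound is a quantitative, interactive form of its periodicity argument.

**Secure Computation.** Benhamouda and Joye [4] avoid the disclosure of [1] using homomorphic encryption and oblivious transfer, so their guarantees hold against computationally bounded parties. Against unbounded parties, nearby problems have strong impossibility results. Private information retrieval from one server needs linear communication [7]. Accurate differentially private inner products are impossible [8], and their computational versions imply oblivious transfer [9]. These results protect arbitrary inputs, whereas we protect a parameter of the input's distribution. That noise can replace computational assumptions goes back to Crépeau and Kilian [10]. There, a party chooses the inputs to a known channel. Here the catalog is fixed, and the channel depends on a profile that neither party knows.

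**Techniques.** Sending hash bits while the receiver examines candidates in order of likelihood is a standard method of interactive compression [11, 12]. We stop it before it identifies the input, and conceal the stopping time. Confining an input to a short list recalls interactive hashing [13]. Our analysis is related to leftover hashing [14] and soft covering [15]. We also use privacy filters [16], the familiar device of mixing with uniform noise to obtain pure privacy, noisy aggregation of block estimates [17], iterative localization [18], and Gaussian data splitting [19].

## 3 Technical Background

### 3.1 Ratings with Biases

The analyst holds a catalog $\mathcal V$ of $n\ge\max(d,2)$ items. Item $j$ has a latent profile $v_j\in\mathbb R^d$ and a bias $b_j\in\mathbb R$. A user has a profile $x\in\mathbb R^d$ and a private attribute $s\in\mathcal S=\{-1,+1\}$. Her ratings are

$$r_j=\langle x,v_j\rangle+s\,b_j+Z_j,\qquad j=1,\dots,n,\tag{1}$$

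where the $Z_j$ are independent Gaussians of known variance, normalized to one. She knows $s$ and $r$, but neither $x$ nor $\mathcal V$. We assume $\|x\|,\|v_j\|,|b_j|\le R$ for a public $R\ge2$. Let $V$ be the matrix with rows $v_j$, and let $G=V^{\mathsf T}V$.

### 3.2 The Midpoint Protocol

In the midpoint protocol [1], the analyst discloses $b_1,\dots,b_n$ and the user returns $r_j-sb_j$ for each $j$. Least squares then has mean squared error $\operatorname{tr}G^{-1}$, exactly as if the analyst had been given $r$ and $s$. This is our benchmark for accuracy.

## 4 Modeling Interactive Privacy Tradeoffs

### 4.1 An Interactive Learning Protocol

The parties share a finite string $H$ of public coins and communicate for a bounded number of rounds. In each round the analyst sends a possibly empty message, determined by $\mathcal V$, $H$ and the history. Unless this message ends the protocol, the user replies with one bit, for which she may use private coins. The *transcript* $\tau$ consists of $H$ and all messages. At the end, the analyst computes an estimate $\hat x(\tau,\mathcal V)$.

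A protocol is *one-way* if only the analyst's first message is nonempty. As in [1], both parties follow the protocol but may compute anything from what they see.

### 4.2 Privacy, Accuracy, and Disclosure Extent

**Definition 1 (Privacy).** A protocol is *$\varepsilon$-private* if $\Pr_{x,s,\mathcal V}(\tau)\le e^\varepsilon\Pr_{x,s',\mathcal V}(\tau)$ for all $\mathcal V,x,s,s'$ and $\tau$.

This is the relaxation proposed in [1], where $\varepsilon=0$ is studied.

**Definition 2 (Accuracy).** A protocol is *$c$-accurate* if $\mathbb E\|\hat x-x\|^2\le c\operatorname{tr}G^{-1}$ for all $x$ and $s$, and all $\mathcal V$ with $G$ invertible.

**Definition 3 (Disclosure Extent).** A protocol *discloses at most $B$ bits* if the sequence of the analyst's messages, empty ones included, always lies in a fixed set of size at most $2^B$.

This bound holds however the user behaves. Under any prior on $\mathcal V$, it limits the mutual information between $\mathcal V$ and $\tau$, given $(x,s,r)$, to $B$ bits. If the items are independent under the prior, the user therefore gains at most $B/n$ bits about an average item.

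For two distributions we write $\mu\approx_{\alpha,\delta}\nu$ if, for every event $E$, both $\mu(E)\le e^\alpha\nu(E)+\delta$ and $\nu(E)\le e^\alpha\mu(E)+\delta$.

## 5 A Protocol with Polylogarithmic Disclosure

The building block of the decoy protocol is Algorithm 1. It lets the user evaluate the analyst's function $g$ on her input $u$.

> **Algorithm 1: Decoy Lookup**
>
> *Analyst's parameters:* a distribution $Q$ on a finite set $\mathcal U$, and a map $g:\mathcal U\to\mathcal G$.
>
> *User's parameter:* $u\in\mathcal U$.
>
> *Public parameters:* integers $T\ge2$, $F$ and $m=\lceil\log_2|\mathcal U|\rceil+1$. For each $u'\in\mathcal U$, independent uniform strings $h(u')\in\{0,1\}^m$ and $\mathrm{tag}(u')\in\{0,1\}^F$.
>
> The analyst sets $\tilde Q=\frac12(Q+1/|\mathcal U|)$ and gives each $u'$ the level
> $$k(u')=\max\Big\{0,\Big\lfloor\log_2\frac1{T\tilde Q(u')}\Big\rfloor\Big\}\le m-1 .$$
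> For $k=0,\dots,m-1$:
>
> 1. The analyst announces $(\mathrm{tag}(u'),g(u'))$ for every $u'$ of level $k$ whose hash $h(u')$ begins with $z_1\dots z_k$. It announces at most $12T$ pairs over all rounds.
> 2. If $\mathrm{tag}(u)$ has not yet appeared, the user sends $z_{k+1}=h(u)_{k+1}$. Otherwise she sends a fresh fair bit as $z_{k+1}$.
>
> The user keeps the first value announced with her tag, or a default value if there is none.

We call the announced inputs other than $u$ *decoys*. There are $O(T)$ of them, however large $\mathcal U$ is. If $Q$ roughly dominates the law of $u$, each candidate carries only an $O(1/T)$ share of the likelihood, and the bits $z$ are nearly uniform.

The decoy protocol uses such lookups to give the user debiased least squares summaries of noisy copies of her ratings. She releases noisy sums of these summaries. Each release improves the analyst's estimate, which supplies the distributions $Q$ for the next lookups.

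**Theorem 1.** *Under model (1), for $\varepsilon,\eta\in(0,1]$:*

1. *The decoy protocol is $\varepsilon$-private and $(1+\eta)$-accurate. For an absolute constant $C$, the number of bits it discloses is at most*
$$\frac{C}{\varepsilon^2\eta^2}\Big(d\log\frac{nR}{\varepsilon\eta}\Big)^{C}.$$
2. *For $d=1$ and large $n$, every $\varepsilon$-private, 2-accurate protocol discloses at least $\log_2(\sqrt n/\varepsilon)-O(1)$ bits. For $\varepsilon=0$, no finite disclosure suffices.*
3. *For $d=2$, every $\varepsilon$-private, 2-accurate one-way protocol discloses $\Omega(n)$ bits.*

Take $d$ and $R$ fixed and $\varepsilon=\eta=1/\log n$. The first statement then says that the privacy loss, the relative excess error and the disclosure per item all vanish together. The other two show that both approximate privacy and interaction are needed for this.

### 5.1 Removing a Trusted Mediator

We first prove a general result, which holds for any rating model and any finite attribute set $\mathcal S$.

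In a *mediated protocol*, the user holds blocks of data $u_0,u_1,\dots,u_J\in\mathcal U$, independent given $(x,s)$, where $J=KL$. In an optional opening, the analyst sends $B_0$ bits, and the user releases a value $y_0$ drawn using these bits and $u_0$. Then come $L$ phases, each using $K$ new blocks. Phase $p$ runs as follows.

1. From $\mathcal V$ and the earlier releases, the analyst chooses a *summary map* $g_i$ and a *reference distribution* $Q_i$ for each block $i$ of the phase.
2. A trusted mediator gives the user the $K$ summaries $g_i(u_i)$.
3. The user releases $y_p$, drawn from a public kernel $\kappa(\cdot\mid\text{summaries})$.

Each summary and each release is coded by $\ell$ bits, with unused codewords read as a default value. Let $\mathsf M_{x,s}$ be the law of $y=(y_0,\dots,y_L)$, and let $P_i$ be the law of $u_i$ under $(x,s)$. Put $\alpha=\varepsilon/6$ and $\delta=e^{-D}$. We require four conditions, for every catalog in some class.

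- **(M1) Stable releases.** Changing one summary changes each probability $\kappa(y_p\mid\cdot)$ by a factor of at most $e$.
- **(M2) Good references.** Call $u$ *typical* for block $i$ if $P_i(u)\le8|\mathcal S|Q_i(u)$. Call $Q_i$ *good* if the typical values have $P_i$-probability at least $1-\delta$. Under every $(x,s)$, all references are good with probability at least $1-\delta$.
- **(M3) Private releases.** $\mathsf M_{x,s}\approx_{\alpha,\delta}\mathsf M_{x,s'}$ for all $x,s,s'$.
- **(M4) Finite net.** There is a finite set $\mathcal N$ of profiles with the following property. Every $x$ has an $x'\in\mathcal N$ such that, for all $s$, the laws of $(u_0,\dots,u_J)$ under $(x,s)$ and $(x',s)$ agree pointwise within a factor $e^{\alpha}$.

**Theorem 2.** *Let $\varepsilon,\gamma\in(0,1]$. Suppose that (M1)–(M4) hold with*
$$D\ge C_1\Big(L\ell+\log\frac{2Jm|\mathcal N||\mathcal S|}{\varepsilon\gamma}\Big),\tag{2}$$
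*where $m=\lceil\log_2|\mathcal U|\rceil+1$ and $C_1$ is a sufficiently large absolute constant. Then there is an $\varepsilon$-private protocol without a mediator that discloses at most $B_0+O(|\mathcal S|J^2D^2/\varepsilon^2)$ bits. For every catalog in the class and every $(x,s)$, its releases are within $3\gamma$ of $\mathsf M_{x,s}$ in total variation.*

*Proof.* For a catalog outside the class, the analyst stops at once. Otherwise, replace each use of the mediator by a decoy lookup, with fresh public coins and
$$T=\lceil3072\,|\mathcal S|JD/\alpha^2\rceil,\qquad F=\lceil\log_2(2T/\delta)\rceil .$$
Call this the *basic protocol*. Given $\mathcal V$, its transcript is determined by $(H,z,y)$, where $z$ collects the user's bits in all lookups. Let $\mathsf P_{x,s}$ be the law of this triple. Let $\mathsf S_{x,s}$ be the law under which $y\sim\mathsf M_{x,s}$ and $(H,z)$ is uniform and independent of $y$.

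**Lemma 1.** *For some $\delta_1=O(J\sqrt\delta)$, we have $\mathsf P_{x,s}\approx_{\alpha,\delta_1}\mathsf S_{x,s}$. Moreover, the law of $y$ under $\mathsf P_{x,s}$ is within $\delta_1$ of $\mathsf M_{x,s}$ in total variation.*

*Proof.* Consider the *exact run*, in which announcements are not capped and the user reacts only to the announcement of her own input. In each lookup she then sends $k(u)$ bits of $h(u)$ followed by fair bits, and she receives $g(u)$. Hence $y\sim\mathsf M_{x,s}$.

Given the past, her input and her bits, each $u'\ne u$ is announced independently with probability $2^{-k(u')}\le2T\tilde Q(u')$. The number of decoys thus has mean at most $2T$. By Chernoff's bound, it reaches $12T$ with probability at most $2^{-12T}\le\delta$. Some decoy shares her tag with probability at most $2T2^{-F}\le\delta$. The exact run and the basic protocol therefore agree except with probability $2J\delta$, and it suffices to study the exact run.

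Fix $y$. This fixes all summary maps, references and levels. For block $i$, put
$$X_i(u)=2^{k_i(u)}\,\mathbf 1\{h_i(u)\text{ and the user's bits in lookup }i\text{ agree in the first }k_i(u)\text{ places}\}.$$
Relative to the uniform law of $(H,z)$ and counting measure on $y$, the exact run has density
$$q(y;H,z)=\mathsf M_{x,s}(y_0)\prod_{p=1}^L\ \sum_{(u_i)}\kappa\big(y_p\mid (g_i(u_i))_i\big)\prod_iP_i(u_i)X_i(u_i),\tag{3}$$
where $i$ runs over the blocks of phase $p$. For uniform $(H,z)$, the variables $X_i(u)$ are independent with mean one. So $\mathbb Eq=\mathsf M_{x,s}(y)$.

Let $q^\circ$ be (3) with all sums restricted to typical values. Set $q^\circ=0$ if some reference determined by $y$ is not good. By (M2),
$$\sum_y\mathbb E(q-q^\circ)\le(J+1)\delta.\tag{4}$$

Suppose $\mathbb Eq^\circ>0$, and let $q_i=\mathbb E[q^\circ\mid X_1,\dots,X_i]$. Then
$$q_i=\sum_{u\text{ typical}}P_i(u)\psi(u)X_i(u),\qquad q_{i-1}=\sum_{u\text{ typical}}P_i(u)\psi(u),$$
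where $\psi$ is determined by $X_1,\dots,X_{i-1}$. The function $\psi$ is a nonnegative combination of values of $\kappa$, and $u$ enters only through the $i$th summary. So (M1) gives $\psi(u)\le e\psi(u')$ for all $u,u'$. Consequently $q_i=(1+\Delta_i)q_{i-1}$, where
$$\Delta_i=\sum_{u\text{ typical}}\pi(u)(X_i(u)-1)$$
for a probability vector $\pi$ with $\pi\le eP_i/(1-\delta)\le3P_i$. If $q_{i-1}=0$, put $\Delta_i=0$.

Terms of level zero vanish. For every other typical $u$,
$$0\le\pi(u)X_i(u)\le\frac{3P_i(u)}{T\tilde Q_i(u)}\le\frac{48|\mathcal S|}{T}=:\beta .$$
The second moments of these variables sum to at most $\beta$. Since $e^t\le1+t+t^2$ for $t\le1$,
$$\mathbb E[e^{\lambda\Delta_i}\mid X_1,\dots,X_{i-1}]\le e^{\lambda^2\beta}\qquad\text{for }|\lambda|\le1/\beta.\tag{5}$$

Our choice of $T$ gives $J\beta D\le\alpha^2/64$. By (5), outside an event $E_y$ of probability at most $2(J+1)\delta$,
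$$\max_i|\Delta_i|\le2\sqrt{\beta D},\qquad\Big|\sum_i\Delta_i\Big|\le2\sqrt{J\beta D}\le\alpha/4 .$$
There we also have $\sum_i\Delta_i^2\le\alpha^2/16$. Using $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$, we obtain
$$e^{-\alpha}\,\mathbb Eq^\circ\le q^\circ\le e^{\alpha}\,\mathbb Eq^\circ\quad\text{outside }E_y .\tag{6}$$

Finally, (5) with $\lambda=2$ gives $\mathbb E(q^\circ)^2\le e^{4J\beta}(\mathbb Eq^\circ)^2\le2(\mathbb Eq^\circ)^2$. By Cauchy–Schwarz,
$$\mathbb E[q^\circ\mathbf 1_{E_y}]\le2\sqrt{(J+1)\delta}\;\mathbb Eq^\circ.$$
Sum over $y$ and use (4). After mass $O(J\sqrt\delta)$ is removed from each of the two laws, their densities are related by (6). ∎

**Privacy.** Lemma 1 and (M3) give
$$\mathsf P_{x,s}\approx_{3\alpha,\delta_2}\mathsf P_{x,s'},\qquad\delta_2=O(J\sqrt\delta).\tag{7}$$
Two changes to the basic protocol remove $\delta_2$.

First, with probability $\gamma$ the user secretly ignores her data and sends only fair bits. The law of $(H,z,y)$ becomes $\mathsf P'_{x,s}=(1-\gamma)\mathsf P_{x,s}+\gamma\mathsf U$, where $\mathsf U$ is uniform. It still satisfies (7).

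Second, let a *prefix* $\sigma$ consist of $H$ and an initial segment of the user's bits. Call it *unsafe* if $\mathsf P'_{x,s}(\sigma)>e^{4\alpha}\mathsf P'_{x,s'}(\sigma)$ for some $x\in\mathcal N$ and some $s,s'$. The analyst can decide this from $\mathcal V$. Before each of the user's bits, it examines both possible extensions of the current prefix, and stops the protocol if either is unsafe.

The empty prefix is safe, so every transcript ends in a safe prefix $\sigma$. The stopping rule does not involve the true $(x,s)$, so that transcript has probability $\mathsf P'_{x,s}(\sigma)$. The privacy ratio is thus at most $e^{4\alpha}$ for $x\in\mathcal N$. By (M4) it is at most $e^{6\alpha}=e^\varepsilon$ for all $x$.

**Accuracy.** We show that the analyst rarely stops early. Fix $x\in\mathcal N$, a pair $s,s'$ and a length. Let $E$ be the event that the prefix of this length violates the corresponding inequality. Then
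$$e^{4\alpha}\mathsf P'_{x,s'}(E)\le\mathsf P'_{x,s}(E)\le e^{3\alpha}\mathsf P'_{x,s'}(E)+\delta_2 ,$$
so $\gamma\mathsf U(E)\le\mathsf P'_{x,s'}(E)\le\delta_2/\alpha$.

The user sends at most $N=Jm+(L+1)\ell$ bits. When an unsafe extension exists, a fair bit selects one with probability at least $1/2$. Hence
$$\mathsf U(\text{stop})\le 2N|\mathcal N||\mathcal S|^2\delta_2/(\alpha\gamma).$$
For every $(x,s)$ we have $\mathsf S_{x,s}\le2^{(L+1)\ell}\,\mathsf U$. Lemma 1 and (2) now give
$$\mathsf P_{x,s}(\text{stop})\le e^\alpha2^{(L+1)\ell}\,\mathsf U(\text{stop})+\delta_1\le\gamma .$$
Ignoring the data, stopping early and the error in Lemma 1 each change the law of $y$ by at most $\gamma$.

**Disclosure.** After the opening, the analyst's messages are determined by its stopping time and by at most $12T$ triples (round, tag, summary) per lookup. By (2), the stopping time and each triple take $O(D)$ bits. The total is $B_0+O(JTD)$, as claimed. ∎

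### 5.2 Proof of Theorem 1

**The Decoy Protocol.** We construct a mediated protocol for catalogs with $G$ invertible, and apply Theorem 2. It suffices to obtain accuracy $1+O(\eta)$ for $\eta\le1/2$. Let $L$ be the least positive integer with $\eta^LnR^4\le1$, and set
$$\Lambda=C_2+\log\frac{nR}{\varepsilon\eta},\qquad D=d\Lambda^3,\qquad K=\lceil D^6/\eta\rceil,\qquad\omega=\frac{\alpha\eta^{3/2}}{10LKn},\qquad\gamma=\frac{\eta}{nR^4}.$$
Then $L=O(\Lambda)$, while $K$ and $1/\omega$ are $e^{O(\Lambda)}$. Implied constants do not depend on the large constant $C_2$, which is chosen last. *Rounding* means rounding each coordinate toward zero to a multiple of $\omega$.

Write $\xi=G^{1/2}x$ and $A=VG^{-1/2}$. The columns of $A$ are orthonormal, and $r\sim N(A\xi+sb,I)$.

*Blocks.* Let $w_p=(1-\eta)\eta^{L-p}$ for $0\le p\le L$. Put $a_i=\sqrt{w_p/K}$ for each block $i$ of phase $p\ge1$, so that $a\in\mathbb R^J$ has norm at most one. Independently for each item $j$, the user draws the vector $ar_j+N(0,I-aa^{\mathsf T})$. This produces $J$ independent copies
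$$r^{(i)}=a_i(A\xi+sb)+Z^{(i)},\qquad Z^{(i)}\sim N(0,I_n).$$
She clips the coordinates to $[-R_1,R_1]$, where $R_1=2R^2+D$, and rounds them to obtain $\tilde r^{(i)}$. Her blocks are $u_i=(s,\tilde r^{(i)})$. There is no opening.

*References and summaries.* The analyst starts from $\hat\xi_0=0$. In phase $p$, let $Q_i^{s'}$ be the law that $u_i$ would have under $(\hat\xi_{p-1},s')$, and let $Q_i$ be its average over $s'$. The summary $g_i(s,\tilde r)$ is the rounding of
$$\Pi\Big(K^{-1/2}A^{\mathsf T}\big(\tilde r-a_i(A\hat\xi_{p-1}+sb)\big)\Big),$$
where $\Pi$ projects onto the ball of radius $\rho=\frac12\sqrt{\eta/d}$.

*Releases.* Let $\zeta_p\in\mathbb R^d$ have independent coordinates with density $1/(\pi\cosh t)$. The user forms $\sum_ig_i(u_i)+\sqrt\eta\,\zeta_p$, clips its coordinates to $\pm4D^2/\sqrt\eta$, and rounds. The result is $y_p$. The analyst sets $\hat\xi_p=\hat\xi_{p-1}+y_p/\sqrt{w_p}$. Its final estimate is the projection of $G^{-1/2}\hat\xi_L$ onto the ball of radius $R$, or $0$ if it has stopped early.

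**Tracking the Profile.** Let $\mu_p=\sqrt{w_p}(\xi-\hat\xi_{p-1})$ and $\nu_i=A^{\mathsf T}Z^{(i)}$. Let $N_p=K^{-1/2}\sum_i\nu_i$, summed over phase $p$. Both $\nu_i$ and $N_p$ are standard Gaussian in $\mathbb R^d$.

Let $\mathcal E_0$ be the event that all coordinates of all $Z^{(i)}$ lie in $[-D,D]$. On $\mathcal E_0$ no rating is clipped. So, for every history of releases,
$$\big\|g_i(u_i)-\Pi\big(\mu_p/K+\nu_i/\sqrt K\big)\big\|\le2\omega\sqrt n .\tag{8}$$
Let $\mathcal E\subseteq\mathcal E_0$ also require $\|\nu_i\|,\|N_p\|\le D$ and $\|\zeta_p\|\le D^2$ for all $i$ and $p$. Standard tail bounds and a union bound over $e^{O(\Lambda)}$ events give $\Pr(\mathcal E)\ge1-\delta$.

We claim that on $\mathcal E$, for all $p\ge1$,
$$\|\mu_p\|\le2D^2/\sqrt\eta,\qquad\sqrt{w_p}(\hat\xi_p-\xi)=N_p+\sqrt\eta\,\zeta_p+e_p\quad\text{with }\|e_p\|\le\eta.\tag{9}$$
The first bound holds for $p=1$, because $w_0\|\xi\|^2\le\eta^LnR^4\le1$. If it holds for $p$, then
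$$\|\mu_p/K+\nu_i/\sqrt K\|\le\sqrt\eta\,(2D^{-4}+D^{-2})\le\rho.$$
So the projection in (8) is inactive, and the release is not clipped. Summing (8) over the phase and rounding gives the identity in (9), with $\|e_p\|\le3K\omega\sqrt n\le\eta$. Its right side has norm at most $2D^2$. As $w_{p+1}=w_p/\eta$, the first bound follows for $p+1$.

**Privacy and Disclosure.** We check the four conditions.

(M1) The log-density of $\sqrt\eta\,\zeta_p$ is $\sqrt{d/\eta}$-Lipschitz, and any two summaries differ by at most $2\rho=\sqrt{\eta/d}$.

(M2) Suppose $\|\mu_p\|\le2D^2/\sqrt\eta$. Before quantization, $P_i$ and $Q_i^s$ are Gaussians with identity covariance. Their means have squared distance $\|\mu_p\|^2/K\le4/D^2$. By Jensen's inequality, quantization can only decrease the following moment, so
$$\mathbb E_{P_i}(P_i/Q_i^s)^D\le\exp\big(2D(D+1)/D^2\big)\le e^3 .$$
Thus $P_i>8Q_i^s$ has $P_i$-probability at most $e^38^{-D}\le\delta$. Since $Q_i^s\le|\mathcal S|Q_i$, the reference is good. By (9), all references are good on $\mathcal E$.

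(M3) Fix all the $Z^{(i)}$ in $\mathcal E_0$, and fix a history of releases. The projected vector in (8) does not involve $s$. The sums of summaries under the two attributes therefore differ by at most $4K\omega\sqrt n$. The probabilities of the next release then differ by a factor of at most $\exp(4K\omega\sqrt{nd/\eta})\le e^{\alpha/L}$. Multiply over the phases and integrate over the $Z^{(i)}$, whose law does not depend on $s$.

(M4) For $|t|\le2R^2$, the log-probability of a quantization cell under $N(t,1)$ has derivative $\mathbb E[Z\mid t+Z\in\text{cell}]=O(R_1)$. The log-likelihood of all blocks is thus $e^{O(\Lambda)}$-Lipschitz in $x$. A net with $\log|\mathcal N|=O(d\Lambda)$ suffices.

We have $\ell=O(d\Lambda)$ and $m=O(n\Lambda)$. The right side of (2) is therefore $O(d\Lambda^2)$, which is at most $D$ when $C_2$ is large. Theorem 2 yields an $\varepsilon$-private protocol disclosing $O(L^2K^2D^2/\varepsilon^2)=(d\Lambda)^{O(1)}/(\varepsilon\eta)^2$ bits.

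**Accuracy.** The vector $N_L+\sqrt\eta\,\zeta_L$ is centered, with covariance $(1+\pi^2\eta/4)I$. Also $\|G^{-1/2}e_L\|^2\le\eta^2\operatorname{tr}G^{-1}$ and $w_L=1-\eta$. By (9) and Theorem 2,
$$\mathbb E\|\hat x-x\|^2\le(1+O(\eta))\operatorname{tr}G^{-1}+4R^2(\delta+3\gamma).$$
Since $\operatorname{tr}G^{-1}\ge1/(nR^2)$ and $\delta\le\gamma$, the last term is $O(\eta)\operatorname{tr}G^{-1}$. This proves statement 1.

**Logarithmic Disclosure Is Necessary.** Let $d=1$, and let $v_j=1$ and $b_j=t\in[0,1/8]$ for all $j$. The ratings have common mean $x+st$, and the mean squared error is at most $2/n$. The probability of a transcript factors as
$$\mathbf 1\{t\in\mathcal A_\tau\}\,f^s_\tau(x+st).$$
Here $\mathcal A_\tau$ is the set of $t\in[0,1/8]$ consistent with the analyst's messages, and $f_\tau^s$ accounts for the public coins and the user's replies.

Let $t,t'\in\mathcal A_\tau$ and $\Delta=t'-t$. Apply privacy first under $t$ with profile $x$, then under $t'$ with profile $x+\Delta$. When both profiles lie in $[-1,1]$, this gives
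$$f_\tau^+(x+t)\le e^\varepsilon f_\tau^-(x-t)\le e^{2\varepsilon}f_\tau^+(x+2\Delta+t).\tag{10}$$

Take $s=+1$, and draw $x\in[-1,1]$ and $t\in[0,1/8]$ uniformly and independently. Let $w=100/\sqrt n$. Call $(\tau,t)$ *sharp* if $|\hat x|\le1/4$ and the posterior of $x$ gives $I=[\hat x-w,\hat x+w]$ mass at least $0.99$. By Markov's inequality, this has probability at least $1/5$ for large $n$.

Suppose $(\tau,t)$ is sharp and some $t'\in\mathcal A_\tau$ has $|\Delta|>\varepsilon w$. Let $k=\lceil w/|\Delta|\rceil$, so that $k\varepsilon\le2$. The posterior density is proportional to $f^+_\tau(x+t)$. By $k$ applications of (10), the interval $I+2k\Delta\subset[-1,1]$ has posterior mass at least $0.99e^{-4}>0.01$. It meets $I$ in at most one point, which is a contradiction. So sharpness forces $\mathcal A_\tau$ to have measure at most $2\varepsilon w$.

The pair $(x+t,t)$ has density at most $4$. Its first coordinate ranges over an interval of length $17/8$ and determines the law of the ratings. Fix that coordinate, the ratings and all coins. As $t$ varies, at most $2^B$ transcripts occur, so the sharp values of $t$ have measure at most $2^{B+1}\varepsilon w$. Therefore $1/5\le17\cdot2^B\varepsilon w$. This proves statement 2, including the case $\varepsilon=0$.

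**Interaction Is Necessary.** Let $\varsigma=1/\log n$, and let $v,v',b$ be independent $N(0,\varsigma^2I_n)$ vectors. Give item $j$ the profile $(v_j,v'_j)$ and the bias $b_j$. With probability $1-o(1)$, the catalog obeys the bound $R$ and $\operatorname{tr}G^{-1}\le3/(n\varsigma^2)$.

Put $t=100/(\varsigma\sqrt n)$. For such a catalog and $s=+1$, accuracy and Markov's inequality show that the transcripts under $x=(1,0)$ and $x=(1,t)$ are at total variation distance at least $0.99$.

Condition on $H$ and on $v-b$. These are independent of $X=v+b$ and $v'$. For each of the at most $2^B$ possible messages $c$, let $\mathsf F_c^s(\theta)$ be the law of the user's reply when $r\sim N(\theta,I)$. The function
$$\phi_c(\theta)=d_{\rm TV}\big(\mathsf F_c^+(\theta),\mathsf F_c^-(v-b)\big)$$
is 1-Lipschitz, by data processing. For the message actually sent, privacy at $x=(1,0)$ gives $\phi_c(X)\le\tanh(\varepsilon/2)<0.47$. The triangle inequality gives
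$$d_{\rm TV}\big(\mathsf F_c^+(X+tv'),\mathsf F_c^+(X)\big)\le2\phi_c(X)+|\phi_c(X+tv')-\phi_c(X)|.$$
Averaging over the catalog and $H$, we get
$$\mathbb E\max_c|\phi_c(X+tv')-\phi_c(X)|\ge0.05-o(1).\tag{11}$$

We bound the left side by the Maurey–Pisier argument [20]. Let $X_\vartheta=X\cos\vartheta+\sqrt2\,v'\sin\vartheta$ and $\tan\vartheta_0=t/\sqrt2$. Then $X+tv'=X_{\vartheta_0}/\cos\vartheta_0$, so
$$\mathbb E\|X+tv'-X_{\vartheta_0}\|=O(t^2\varsigma\sqrt n)=o(1).$$
The derivative $\dot X_\vartheta$ has law $N(0,2\varsigma^2I)$ and is independent of $X_\vartheta$. Apply Jensen's inequality to the exponential moments of
$$\phi_c(X_{\vartheta_0})-\phi_c(X)=\int_0^{\vartheta_0}\langle\nabla\phi_c(X_\vartheta),\dot X_\vartheta\rangle\,d\vartheta,$$
smoothing $\phi_c$ first if necessary. This shows that the difference is sub-Gaussian with parameter $\sqrt2\varsigma\vartheta_0\le t\varsigma=100/\sqrt n$. The left side of (11) is therefore $O(\sqrt{(B+1)/n})+o(1)$, which forces $B=\Omega(n)$. ∎

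## 6 Extensions

The midpoint protocol relies on the attribute acting as a shift that the user can undo. Likes and star ratings admit no such shift. The decoy protocol does not need one, because every computation that involves the catalog is done by the analyst.

### 6.1 General Rating Models

**Model.** Let the set of possible ratings and the attribute set $\mathcal S$ be finite. User profiles $x$ and item profiles $v_j$ lie in closed unit balls of fixed dimensions. Ratings are independent, with
$$\Pr(r_j=a)=W(a\mid x,s,v_j).$$
The function $W$ is public, positive, and three times continuously differentiable in $(x,v)$ on a neighborhood of these balls. This covers logistic and ordinal models and categorical attributes. It also covers partial feedback, by treating "not rated" as a rating.

Fix $c_0>0$. Call a catalog *regular* if every batch $\mathcal B$ of at least $\log^2n$ consecutive items satisfies
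$$\sum_{j\in\mathcal B}\|W(\cdot\mid x,s,v_j)-W(\cdot\mid x',s,v_j)\|_2^2\ge c_0|\mathcal B|\,\|x-x'\|^2\quad\text{for all }x,x',s.\tag{12}$$
Let $I_s(x)$ be the Fisher information about $x$ in all $n$ ratings under attribute $s$. Define
$$\Phi_{\mathcal V}(x)=\min\big\{\operatorname{tr}\Sigma:\ \Sigma\succeq I_s(x)^{-1}\text{ for all }s\in\mathcal S\big\}.$$

**Theorem 3.** *Fix $W$ and $c_0$, let $\varepsilon=1/\log n$, and let $n\to\infty$.*

1. *There is an $\varepsilon$-private protocol that discloses $(\log n)^{O(1)}$ bits and has $\mathbb E\|\hat x-x\|^2\le(1+o(1))\Phi_{\mathcal V}(x)$, uniformly over regular catalogs, $x$ and $s$.*
2. *Fix an interior point $x^\circ$. For every $\varepsilon$-private protocol, whatever it discloses, every regular catalog and every $s$,*
$$\sup_{\|x-x^\circ\|\le n^{-1/4}}\mathbb E\|\hat x-x\|^2\ge(1-o(1))\Phi_{\mathcal V}(x^\circ).$$

The proof is in Appendix A. Thus publishing the whole catalog would not improve the leading term of the error. When all attributes give the same Fisher information, $\Phi_{\mathcal V}$ is the ordinary Cramér–Rao bound. Otherwise the error covariance must dominate the bound of every attribute, and this is the only cost of privacy.

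### 6.2 Perfect Privacy for Likes

Theorem 3 fails at $\varepsilon=0$, even with unlimited disclosure. Let $d=1$, and let each item be liked with probability $1/(1+e^{-x-s})$. The probability of a transcript is a polynomial in this quantity. It is therefore a rational function of $e^x$ whose only possible pole on the Riemann sphere is $-e^{-s}$. Under perfect privacy the functions for $s=\pm1$ coincide. They then have no pole and are constant, so the analyst learns nothing about $x$.

## 7 Conclusion

Interaction almost removes the tension among privacy, accuracy and disclosure. Polylogarithmically many bits about the catalog suffice for nearly perfect privacy and asymptotically optimal accuracy, both in the linear model and in general smooth models of discrete feedback.

Several questions remain open. Our upper bound grows as $\varepsilon^{-2}$ and our lower bound only as $\log(1/\varepsilon)$. The decoy protocol uses exponential time and exponentially many public coins, and we do not know an efficient version. Its privacy relies on the assumed noise law, which the privacy of the midpoint protocol does not. Finally, our bound applies per interaction, so $k$ colluding users may learn $kB$ bits. It would be interesting to know whether the disclosure can be shared among users.

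## Appendix A: Optimality in General Rating Models

We prove Theorem 3. Constants may depend on $W$, $c_0$ and the dimensions, and $n$ is large. By (12) and smoothness, the Fisher information $I_{\mathcal B,s}(x)$ of a batch as in (12) has eigenvalues $\Theta(|\mathcal B|)$. It is also $O(|\mathcal B|)$-Lipschitz in $x$. In particular, $\Phi_{\mathcal V}=\Theta(1/n)$.

**Parameters.** We again construct a mediated protocol. Put
$$\Lambda=\log n,\quad\eta=1/\Lambda,\quad D=\Lambda^3,\quad K=\lceil D^{12}\rceil,\quad\omega=1/n,\quad\gamma=n^{-2}.$$
Take disjoint batches $\mathcal B_0,\dots,\mathcal B_L$ of consecutive items, of sizes
$$n_p=K\lfloor(1-\eta)\eta^{L-p}n/K\rfloor,$$
where $L$ is the largest integer for which $n_0\ge D^{30}$. Then $L=O(\Lambda)$, $n_0=O(\Lambda D^{30})$, $n_p\le2\Lambda n_{p-1}$ and $n_L=(1-o(1))n$. The analyst's estimates will satisfy
$$\sqrt{n_p}\,\|\hat x_p-x\|\le2D^4.\tag{13}$$

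**Opening.** The analyst sends the profiles in $\mathcal B_0$ to precision $1/n$, using $B_0=O(n_0\Lambda)$ bits. Call these approximations $\tilde v_j$. The user minimizes
$$\sum_{j\in\mathcal B_0}\|\mathbf e_{r_j}-W(\cdot\mid x',s,\tilde v_j)\|^2$$
over $x'$ in a $1/n$-net of the ball, where $\mathbf e_a$ is the indicator vector of rating $a$. Call the minimizer $\tilde x$.

Let $\Gamma(x')=\sum_{j\in\mathcal B_0}\|W(\cdot\mid x',s,\tilde v_j)-W(\cdot\mid x,s,v_j)\|^2$. Up to a term independent of $x'$, the objective is $\Gamma(x')$ plus a sum of independent centered terms. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-2D}$ this sum is $O(\sqrt{D\Gamma(x')})$ throughout the net. Some net point has $\Gamma\le1$, so $\Gamma(\tilde x)=O(D)$. By (12),
$$\sqrt{n_0}\,\|\tilde x-x\|\le D.\tag{14}$$

The user releases $\tilde x+D^2n_0^{-1/2}\zeta_0$, clipped to $[-2,2]^d$ and rounded. Its projection onto the unit ball is $\hat x_0$. Given (14) and $\|\zeta_0\|\le D^2$, the bound (13) holds for $p=0$. Given (14), the release probabilities are within a factor $e^{O(1/D)}$ of those obtained by replacing $\tilde x$ with $x$. The latter do not depend on $s$.

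**Phases.** In phase $p$, let $\Sigma_s=n_pI_{\mathcal B_p,s}(\hat x_{p-1})^{-1}$. Let $\Sigma$ have least trace subject to $\Sigma\succeq\Sigma_s$ for all $s$. All these matrices have norm $O(1)$.

The user attaches to each item a private vector $\epsilon_j$ of $d$ fair signs. The batch is split into $K$ equal parts. A block consists of $s$ together with the ratings and signs of one part. Its reference is its law under $(\hat x_{p-1},s')$, averaged over $s'$. Define
$$\psi_j=\Sigma_s\nabla_x\log W(r_j\mid\hat x_{p-1},s,v_j)+(\Sigma-\Sigma_s)^{1/2}\epsilon_j .$$
The summary of a block is the rounding of $\Pi(n_p^{-1/2}\sum_j\psi_j)$, summed over its items, with $\Pi$ as in Section 5.2. Releases are also as there, but clipped to $\pm D^6$. The analyst takes $\hat x_p$ to be the projection of $\hat x_{p-1}+y_p/\sqrt{n_p}$ onto the unit ball.

Condition on a history satisfying (13) for $p-1$. Then $\mu=\sqrt{n_p}(x-\hat x_{p-1})$ has norm at most $D^5$. The $\psi_j$ are independent and uniformly bounded. By Taylor's theorem, the score of item $j$ at $\hat x_{p-1}$ has

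- mean $I_{\{j\},s}(\hat x_{p-1})(x-\hat x_{p-1})+O(\|x-\hat x_{p-1}\|^2)$;
- covariance $I_{\{j\},s}(\hat x_{p-1})+O(\|x-\hat x_{p-1}\|)$.

Hence $Y=n_p^{-1/2}\sum_{j\in\mathcal B_p}\psi_j$ satisfies
$$\mathbb EY=\mu+O(D^{10}/\sqrt{n_p}),\qquad\operatorname{Cov}Y=\Sigma+O(D^5/\sqrt{n_p}).\tag{15}$$
Before projection, each summary has mean $O(D^5/K)$. Except with probability $e^{-\Omega(D^2)}$, Hoeffding's inequality puts each of them within $D/\sqrt K$ of its mean, and we also have $\|Y-\mu\|\le D$ and $\|\zeta_p\|\le D^2$. On this event $\Pi$ is inactive and (13) holds for $p$.

Altogether, except with probability $\delta/4$, the bound (14) holds, (13) holds throughout, and $\Pi$ is never active.

**Privacy and Disclosure.** Condition (M1) holds as before. The log-likelihood is $O(n)$-Lipschitz in $x$, so (M4) holds with $\log|\mathcal N|=O(\Lambda)$.

For (M2), assume (13) for $p-1$. The log-likelihood ratio of a block between $(x,s)$ and $(\hat x_{p-1},s)$ is a sum of independent terms. Its mean and the sum of the squared ranges of its terms are both $O(\|\mu\|^2/K)=O(D^{-2})$. It therefore exceeds $\log8$ with probability $e^{-\Omega(D^2)}\le\delta$.

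For (M3), consider an auxiliary process that omits $\Pi$, replaces $\tilde x$ by $x$ when (14) fails, and halts when (13) fails. It is within $\delta/4$ of the mediated protocol in total variation, and its halting rule does not depend on $s$. We show that its transition probabilities depend on $s$ only through factors $e^{O(1/D)}$. For the opening this was shown above.

Let $\lambda=\sqrt{d/\eta}$. The density of $\sqrt\eta\,\zeta_p$, and hence its convolution $f$ with any probability measure, satisfies
$$f(y+t)\le e^{\lambda\|t\|}f(y),\qquad\|\nabla^kf(y)\|=O(\lambda^k)f(y)\quad(k\le3).\tag{16}$$
We apply Lindeberg's method to the density of $Y+\sqrt\eta\,\zeta_p$. Replace the summands of $Y$, one at a time, by Gaussians with the same means and covariances. By Taylor's theorem and (16), each replacement changes the density at every point by a factor $1+O(\lambda^3n_p^{-3/2})$.

Next, move the mean of the resulting Gaussian to $\mu$, and move its covariance $\Sigma'$ to $\Sigma$ along a line segment. Along that segment the density $f$ has derivative $\frac12\operatorname{tr}((\Sigma-\Sigma')\nabla^2f)$. By (15) and (16), all these steps together change the density by a factor $\exp(O(D^{11}/\sqrt{n_p}))=\exp(O(D^{-4}))$. Rounding the summaries contributes a further $\exp(O(\lambda K\omega))$.

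The resulting law is that of $\mu+N(0,\Sigma)+\sqrt\eta\,\zeta_p$, which does not depend on $s$. Over all phases, the factors multiply to at most $e^{O(L/D)}\le e^\alpha$. Since $(1+e^\alpha)\delta/4\le\delta$, this proves (M3).

Finally, $\ell=O(\Lambda)$, so the right side of (2) is $O(\Lambda^2)\le D$. Theorem 2 gives an $\varepsilon$-private protocol disclosing $\Lambda^{O(1)}$ bits.

**Accuracy.** If the analyst stops early, it outputs $0$. In the last phase of the auxiliary process, clipping and projection only reduce the error. So (15) bounds the conditional mean squared error by $(\operatorname{tr}\Sigma+o(1))/n_L$.

Given (13), the matrices $I_{\mathcal B_L,s}(\hat x_{L-1})$ and $I_s(x)$ agree up to factors $1+o(1)$ in the semidefinite order. Hence $\operatorname{tr}\Sigma/n_L=(1+o(1))\Phi_{\mathcal V}(x)$. All exceptional events together contribute $O(\delta+\gamma)=o(1/n)$. This proves statement 1.

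**Optimality.** We use the matrix van Trees inequality [21]. Let $\pi$ be a smooth, compactly supported prior with finite information $I_\pi=\int\nabla\pi\nabla\pi^{\mathsf T}/\pi$. In a smooth model with Fisher information $I(x)$, every randomized estimator satisfies
$$\mathbb E(\hat x-x)(\hat x-x)^{\mathsf T}\succeq\big(\mathbb E_\pi I(x)+I_\pi\big)^{-1}.$$

Rescale a fixed such prior to the ball of radius $n^{-1/4}$ about $x^\circ$, so that $\|I_\pi\|=O(\sqrt n)$. Let $E_s$ be the Bayes error matrix of the protocol under attribute $s$. For fixed $\mathcal V$ and $s'$, the estimate is a randomized function of the ratings. Therefore
$$E_{s'}\succeq(1-o(1))I_{s'}(x^\circ)^{-1}.$$
Privacy gives $e^\varepsilon E_s\succeq E_{s'}$ for every $s'$. So $(1+o(1))e^\varepsilon E_s$ is feasible in the program defining $\Phi_{\mathcal V}(x^\circ)$. Taking traces proves statement 2. ∎
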